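# A POLYNOMIAL-SPACE APPROXIMATION SCHEME FOR RESTRICTED SHORTEST PATHS WITH RUNNING TIME $(n/\epsilon)^{O(\log\log n)}$

Claude

*Autonomous unpublished manuscript*

The standard approximation schemes for the restricted shortest path problem store tables whose size grows at least linearly with $1/\epsilon$. Recomputing the entries by Savitch's method avoids the tables, but takes $(n/\epsilon)^{O(\log n)}$ time. We give a deterministic scheme that takes $(n/\epsilon)^{O(\log\log n)}$ time, satisfies the side constraint exactly, and uses space polynomial in the input size and $\log(1/\epsilon)$. The scheme is not fully polynomial. The method extends to several constraints, and to additive dynamic programs in which no solution uses a state twice.

## 1. Introduction

Let $G$ be a simple directed graph with vertices $1,\ldots,n$ and edge set $E$. Cycles are allowed. An edge $(i,j)$ has a *length* $c_{ij}$ and a *time* $t_{ij}$, both positive integers. Given a bound $T$, the restricted shortest path problem asks for a shortest $1-n$ path among those of time at most $T$. We call these paths *$T$-paths*, and write $OPT$ for the optimal length.

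Warburton (1987) and Hassin (1992) obtained fully polynomial approximation schemes for this problem by rounding the lengths and applying dynamic programming. Later work has concentrated on the running time (Lorenz and Raz 2001, Ashvinkumar, Bernstein and Karczmarz 2025, Ashvinkumar 2026). Our concern is the storage. The dynamic program has an entry for every rounded length, so its storage is exponential in the number of correct digits requested.

The same issue has been studied for other problems. For the knapsack problem, Magazine and Oguz (1981) reduced the storage to $O(n/\epsilon)$, and Kellerer and Pferschy (1999) to $O(n+1/\epsilon^2)$. For scheduling a fixed number of unrelated machines, Lenstra, Shmoys and Tardos (1990) obtained space polynomial in the input size and $\log(1/\epsilon)$, with time exponential in $1/\epsilon$. Hassin mentions this saving in §4 of his paper.

Two general methods give space of this order for our problem. The algebraic method of Lokshtanov and Nederlof (2010) (see also Kane 2010) is pseudopolynomial in *both* the lengths and the times. To make it fast one must round the times as well, and the resulting path may then violate $T$. The method of Savitch (1970) keeps the constraint, but takes $(n/\epsilon)^{O(\log n)}$ time. We know of no published scheme for our problem with a smaller order of exponent in polynomial space. We reduce the exponent to $O(\log\log n)$.

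Throughout, $0<\delta\le1$ is a fixed rational number, on which the constants may depend, and $L$ is the largest bit length of an input number. We assume that $n\ge4$ and that $1/\epsilon$ is an integer. Time is measured in comparisons and arithmetic operations on integers, including division with remainder.

**THEOREM 1.** *A deterministic algorithm finds a $T$-path of length at most $(1+\epsilon)OPT$, or reports that there is no $T$-path, in $(n/\epsilon)^{O(\log\log n)}$ time. It stores $O(n^{2+\delta})$ integers of $O(n\log n+L+\log(1/\epsilon))$ bits each.*

The theorem is of interest when $\epsilon$ is small. For $\epsilon=2^{-\sqrt n}$, for example, the usual table has more than $2^{\sqrt n}$ entries. In polynomial space, Savitch's method takes $2^{O(\sqrt n\log n)}$ time and ours takes $2^{O(\sqrt n\log\log n)}$.

Theorem 1 follows from an exact algorithm, which we state for any number of constraints.

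**THEOREM 2.** *Let each edge have a positive integer time and a vector of $q$ nonnegative integer lengths. Let $B=(B_1,\ldots,B_q)$ be a vector of positive integers, and put $N=\prod_l(B_l+1)$. A quickest $1-n$ path of length at most $B$, if one exists, can be found deterministically in $(nN)^{O(\log\log n)}$ time. The algorithm stores $O(qn^{2+\delta})$ integers of $O(n\log n+L+\log N)$ bits each.*

The proof exploits the fact that the constraint involves only the total length. Several disjoint subpaths of an optimal path are therefore determined jointly by their ends and the *sum* of their lengths. We show that a few well chosen subpaths confine all short subpaths disjoint from them to a set whose size does not depend on $N$. This set can be stored and used as a set of shortcuts. As a result, one level of recursion roughly takes the square root of the number of edges on the path, whereas Savitch's recursion halves it.

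The counting argument is modeled on the halving argument of learning theory (see Littlestone 1988) and on the fingerprints of Kleitman and Winston (1982). Shortcuts that reduce the number of edges on a path are a familiar device (e.g., Cohen 2000).

In §2 we recall two exact algorithms and remove ties. The shortcuts are constructed in §3. Theorems 2 and 1 are proved in §4 and §5. In §6 we extend the method to other dynamic programs, and §7 lists what remains open.

## 2. Exact algorithms

Until §5 we work in the setting of Theorem 2. Let $\Lambda$ be the set of the $N$ integer vectors $v$ with $0\le v\le B$. The reader may take $q=1$.

**Algorithm A.** For each vertex $j$ and each $v\in\Lambda$, store the least time found so far for a $1-j$ walk of length at most $v$. Update these values along the edges until none changes. The time is polynomial in $nN$, and $nN$ numbers are stored.

**Algorithm B.** Let $f_r(i,j,v)$ be the least time of an $i-j$ walk with at most $2^r$ edges and length at most $v$. Evaluate

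$$f_{r+1}(i,j,v)=\min_{1\le l\le n,\ 0\le u\le v}\{f_r(i,l,u)+f_r(l,j,v-u)\}$$

recursively, without a table. This is Savitch's method. The recursion has depth $\lceil\log_2n\rceil$, and each call makes up to $2nN$ further calls.

Our algorithm needs a unique optimum. Replace each time $t_{ij}$ by

$$(n+1)^n\,t_{ij}+j\,(n+1)^{i-1}.$$

For a simple path, the second terms add up to less than $(n+1)^n$. The digits of their sum in base $n+1$ give the successor of each vertex on the path. Hence distinct simple $1-n$ paths have distinct new times, and a path can be read off from its new time. A path that is quickest for the new times is also quickest for the old ones. We use the new times in §3 and §4.

Suppose that a feasible path exists, and let $P$ be the quickest simple one. Deleting a cycle from a walk decreases its time and does not increase its length. Therefore:

$$\text{every $1-n$ walk of length at most $B$, other than $P$, is slower than $P$.}\tag{1}$$

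The path $P$ appears only in the analysis.

## 3. A shortcut procedure

An *arc* is a quadruple $(i,j,c,t)$ such that some nonempty $i-j$ walk in $G$ has length $c$ and time $t$. We require that $c\in\Lambda$ and that $t$ be at most the total time of $E$. The walk itself is not stored. We write $[Q]$ for the arc of a nonempty subpath $Q$ of $P$.

A *list* is a sequence of arcs whose total length belongs to $\Lambda$. Its time is the sum of the times of its arcs. Its *type* consists of its sequence of pairs of ends and its total length. The type does not record the lengths of the individual arcs.

A *$P$-list* is a list $([Q_1],\ldots,[Q_r])$, where $Q_1,\ldots,Q_r$ are edge-disjoint subpaths of $P$, taken in any order.

**LEMMA 1.** *A $P$-list is strictly quicker than every other list of its type.*

**PROOF.** Consider a list of the same type that is at least as quick, and let $W_1,\ldots,W_r$ be walks realizing its arcs. Replace each $Q_l$ in $P$ by $W_l$. The resulting $1-n$ walk has the same length as $P$ and is no slower. By (1) it is $P$. Thus $W_l$ is a part of $P$ with the same ends as $Q_l$. Since $P$ is simple, $W_l=Q_l$ for every $l$. ∎

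Put $M=\lceil n^{2+\delta/2}\rceil$, and let $k$ be the least positive integer with $M^k>2Nn^{2k}$. Minimality gives $n^{(k-1)\delta/2}\le2N$, so

$$n^k\le n(2N)^{2/\delta}=(nN)^{O(1)}.\tag{2}$$

If $k\ge n$, we can examine all simple paths one at a time, since there are at most $n^n\le n^k$ of them. We therefore assume that $k<n$.

From now on, "type" refers to lists of between $1$ and $k$ arcs. The number $K$ of types satisfies

$$K\le N\sum_{r=1}^kn^{2r}\le2Nn^{2k}<M^k,\tag{3}$$

and $K=(nN)^{O(1)}$ by (2).

A *table* is a set $F$ of lists, each of between $1$ and $k$ arcs, that contains at most one list of each type. For a sequence of arcs $\sigma$, let $\Phi(\sigma)$ be the number of members of $F$ that begin with $\sigma$. This count includes $\sigma$ itself if $\sigma\in F$. For the empty sequence we have $\Phi(\varnothing)\le K$.

Write $\sigma a$ for $\sigma$ followed by the arc $a$. We call $a$ *frequent after $\sigma$* if

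$$\Phi(\sigma a)>\Phi(\sigma)/M.$$

Since $\sum_a\Phi(\sigma a)\le\Phi(\sigma)$, fewer than $M$ arcs are frequent after $\sigma$. Let $H_\sigma$ consist of these arcs together with the arcs of $\sigma$.

The table may be too large to store. We shall have only a deterministic subroutine that, given a type, returns the member of $F$ of that type or reports that there is none. A value of $\Phi$ can then be computed with $K$ calls and a counter.

**Procedure SHORTCUT$(F,\sigma)$.**

1. Let $H_\sigma$ be the set of arcs of $\sigma$. Compute $\Phi(\sigma)$.
2. For each type, obtain the member of $F$ of that type, if any. If it begins with $\sigma a$ for some arc $a$, compute $\Phi(\sigma a)$, and insert $a$ into $H_\sigma$ if it is frequent after $\sigma$.
3. Output $H_\sigma$.

For $\sigma\in F\cup\{\varnothing\}$, the procedure makes $O(K^2)$ calls and stores $O(M)$ arcs.

Let $H$ be a set of arcs. We say that a $P$-list *has at most $h$ hops in $H$* if its subpaths can be cut into a total of at most $h$ subpaths whose arcs all belong to $H$. The next lemma is the main step.

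**LEMMA 2.** *Let $s$ be a positive integer. Suppose that the table $F$ contains every nonempty $P$-list that has at most $k$ arcs and at most $ks$ hops in $H$. Let $\pi$ be a $P$-list with at most $k$ arcs and at most $h$ hops in $H$. Then, for some $\sigma\in F\cup\{\varnothing\}$, the list $\pi$ has at most $h/s+3k$ hops in $H_\sigma$.*

**PROOF.** Cut the subpaths of $\pi$ into at most $h$ *pieces* whose arcs belong to $H$. A *run* is a union of between $1$ and $s$ consecutive pieces of one of these subpaths.

Start with $\sigma=\varnothing$. Repeat the following step while possible, but at most $k$ times. Choose a run $Q$, edge-disjoint from the runs already chosen, such that $[Q]$ is *not* frequent after $\sigma$, and append $[Q]$ to $\sigma$.

After $j\ge1$ steps, $\sigma$ is a $P$-list with $j\le k$ arcs and at most $ks$ hops in $H$. Hence $\sigma\in F$. Each step divides $\Phi(\sigma)$ by at least $M$, so

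$$1\le\Phi(\sigma)\le K/M^j.$$

By (3), this is impossible for $j=k$. The process therefore stops after fewer than $k$ steps, because no suitable run is left. For the final $\sigma$, every run that is edge-disjoint from the chosen runs has a frequent arc. Such an arc belongs to $H_\sigma$, and so do the arcs of the chosen runs.

Removing the chosen runs from the subpaths of $\pi$ leaves at most $2k$ stretches of consecutive pieces. A stretch of $p$ pieces can be cut into $\lceil p/s\rceil$ runs. All the stretches together thus give at most $h/s+2k$ runs. Adding the chosen runs proves the bound. ∎

The lemma assumes nothing about the other members of $F$. In particular, they need not be quickest for their types.

## 4. The recursive algorithm

The following procedure takes an integer $d\ge0$, a set of arcs $H$, and a type $y$. It returns a list of type $y$, or fails. All enumerations follow a fixed order and ties go to the first list found, so a repeated call gives the same answer.

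**Procedure SOLVE$(d,H,y)$.**

1. If $d=0$: Examine every sequence of at most $6k$ arcs of $H$, and every way of cutting it into nonempty consecutive parts. If the arcs in each part join end to end, merge each part by adding its lengths and its times. Return the quickest result that is a list of type $y$, or fail if there is none.
2. If $d>0$: Let $F$ be the table whose member of type $z$, if any, is SOLVE$(d-1,H,z)$. Its members are recomputed whenever they are needed.
3. For each $\sigma\in F\cup\{\varnothing\}$ in turn, compute $H_\sigma$ by SHORTCUT$(F,\sigma)$, call SOLVE$(d-1,H_\sigma,y)$, and then discard $H_\sigma$.
4. Return the quickest list obtained in Step 3, or fail if there is none.

Put $g_d=2\cdot3^{2^d}$. Then $g_0=6$ and $g_d=g_{d-1}^2/2$.

**LEMMA 3.** *For every set of arcs $H$, if a $P$-list $\pi$ of type $y$ has at most $kg_d$ hops in $H$, then* SOLVE$(d,H,y)$ *returns $\pi$.*

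**PROOF.** By Lemma 1, it suffices to show that $\pi$ is among the lists compared. For $d=0$ this is clear.

Let $d>0$ and $s=g_{d-1}$. By induction, $F$ contains every nonempty $P$-list with at most $k$ arcs and at most $ks$ hops in $H$. Lemma 2 gives some $\sigma\in F\cup\{\varnothing\}$ for which the number of hops of $\pi$ in $H_\sigma$ is at most

$$\frac{kg_d}{g_{d-1}}+3k=\frac{kg_{d-1}}2+3k\le kg_{d-1}.$$

By induction again, SOLVE$(d-1,H_\sigma,y)$ returns $\pi$. ∎

**Recursive Algorithm.**

0. Let $H_0$ consist of the edges of $G$ with length in $\Lambda$. Set $d=\lceil\log_2\log_2n\rceil$.
1. For each $v\in\Lambda$, call SOLVE$(d,H_0,y)$, where $y$ consists of the single pair $(1,n)$ and the length $v$.
2. If all the calls fail, report that there is no feasible path. Otherwise take the least time returned, and read off the path from its digits.

**PROOF OF THEOREM 2.** Every arc returned in Step 1 comes from a $1-n$ walk of length at most $B$. Thus all the calls fail if there is no feasible path. Otherwise the list $([P])$ has fewer than $n\le g_d$ hops in $H_0$, and by Lemma 3 one of the calls returns it. By (1), its time is the least one returned.

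Every set of arcs used has at most $M+k$ members. A call with $d=0$ therefore examines $n^{O(k)}$ cases, and takes $(nN)^{O(1)}$ time by (2). Here we use $q\le\log_2N$ to bound the cost of vector operations.

A call with $d>0$ considers at most $K+1$ choices of $\sigma$, and makes $O(K^2)$ recursive calls for each. Its remaining work is $(nN)^{O(1)}$. The total time is

$$(O(K^3))^d\,(nN)^{O(1)}=(nN)^{O(\log\log n)}.$$

At most $d+1$ calls of SOLVE are active at any moment. Each keeps at most two sets of arcs and a constant number of lists, types and counters. This amounts to $O(M\log\log n)=O(n^{2+\delta})$ arcs, each consisting of $q+3$ integers. Times have $O(n\log n+L)$ bits, and lengths and counters have $O(L+\log(nN))$ bits. ∎

## 5. The approximation scheme: rounding and scaling

We return to the problem of §1 and to the original times. We use the rounding of Hassin (1992), with the initial bounds of Lorenz and Raz (2001).

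Let $\beta$ be the least edge length such that the edges of length at most $\beta$ contain a $T$-path. It can be found with at most $|E|$ quickest path computations. If there is no such $\beta$, there is no $T$-path. Otherwise

$$\beta\le OPT\le n\beta.$$

**Rounding Algorithm.**

0. Compute $\beta$, and delete all edges longer than $n\beta$.
1. Set $u=\epsilon\beta/n$, and replace each $c_{ij}$ by $\lfloor c_{ij}/u\rfloor$.
2. For $B=1,2,\ldots$, use Theorem 2 to find a quickest path of rounded length at most $B$. Stop at the first $T$-path found, and output it.

**PROOF OF THEOREM 1.** An optimal path survives Step 0 and has rounded length at most $\lfloor OPT/u\rfloor$. Since $OPT/u\ge1$, the algorithm stops with

$$B\le OPT/u\le n^2/\epsilon.$$

Its output is a $T$-path with fewer than $n$ edges. Rounding loses less than $u$ on each edge, so the original length of this path is at most

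$$u(B+n)\le OPT+\epsilon\beta\le(1+\epsilon)OPT.$$

Theorem 2 is applied at most $n^2/\epsilon$ times, with $q=1$ and $N\le n^2/\epsilon+1$. These applications reuse the same storage, and the stated bounds follow. ∎

**REMARK.** Suppose there are $q$ length constraints, with arbitrary positive bounds $C_1,\ldots,C_q$. Round the $l$th lengths down in units of $\epsilon C_l/n$, and apply Theorem 2 with every $B_l=n/\epsilon$. If the original constraints are feasible, the path found exceeds each bound by a factor of at most $1+\epsilon$. It is also at least as quick as every path that obeys all the bounds. The time is $(n/\epsilon)^{O(q\log\log n)}$, and the space is polynomial even when $q$ is part of the input.

## 6. Other dynamic programs

The method also applies when a solution is a tree rather than a path. An *additive dynamic program* consists of numbered states, one of which is the root, and a set of rules. A rule has a head state and at most two argument states, which have smaller numbers than the head. It also has a vector of $q$ nonnegative integer lengths and an integer time of either sign.

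A *solution* of a state consists of a rule with that head, together with a solution of each of its arguments. Its length and time are the sums over its rules. Let $n\ge4$ exceed both the number of states and the number of rules, and number the states from $1$.

**THEOREM 3.** *Suppose that no state occurs twice in any solution of the root. Let $B$ and $N$ be as in Theorem 2. A quickest solution of the root with length exactly $B$, if one exists, can be found deterministically within the time and storage bounds of Theorem 2.*

**PROOF.** We describe the changes to §§2–4.

*Ties.* Replace the time $t_e$ of rule number $e$ by $2^nt_e+2^{e-1}$. A solution of the root uses each rule at most once and is determined by its set of rules. Hence the quickest solution $P$ of length $B$ is unique, and can be read off from its time. If $k\ge n$, we examine all sets of rules.

*Arcs.* A *partial solution* is defined like a solution, except that at most one argument is left open. An arc $(i,j,c,t)$ now records the top state, open state, length and time of a partial solution. We put $j=0$ if nothing is open, and require $|t|\le\sum_e|t_e|$ for the new times. The set $H_0$ consists of the rules with at most one argument and with length in $\Lambda$.

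A *fragment* is a part of $P$ that forms a partial solution, and $P$-lists are formed from fragments with no rule in common. Since no state repeats, a fragment is determined by its top and open states. The proof of Lemma 1 therefore applies.

*Hops.* We count hops by cutting fragments into pieces. A piece is either a fragment whose arc belongs to $H$, or a single rule with two arguments. A run is a fragment made of at most $s$ pieces. The choice of $\sigma$ in Lemma 2 is unchanged, and only the final count must be redone.

Consider the forest of pieces of $\pi$, which has at most $k$ trees. Contract each chosen run to a node, and add a leaf for each open argument of $\pi$. Mark these nodes, of which there are at most $2k$.

Next, work upward from the leaves. Mark a node whenever it and the unmarked descendants connected to it through unmarked nodes number more than $s$. This marks at most $h/s$ further nodes. Finally, mark the lowest common ancestor of every two marked nodes in the same tree. The marked set is now closed under lowest common ancestors, and its size $z$ satisfies

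$$z\le2(h/s+2k).$$

An unmarked component has at most $s$ pieces. It has at most one marked child, since the lowest common ancestor of two such children would lie in the component. It is therefore a run disjoint from the chosen runs, and its arc belongs to $H_\sigma$. There are at most $2z+k$ such components, because each contains a root or hangs from a marked node.

A marked node is an added leaf, a chosen run, a rule with two arguments, or a run of one piece disjoint from the chosen runs. Each contributes at most one hop. Thus the number of hops of $\pi$ in $H_\sigma$ is at most

$$3z+k\le6h/s+13k.$$

*Recursion.* Take $g_d=12\cdot3^{2^d}$. Then $6g_d/g_{d-1}+13=g_{d-1}/2+13\le g_{d-1}$, which is the inequality needed in Lemma 3.

For $d=0$, we examine the forests of at most $36k$ pieces that match the given type. Written in preorder, with a symbol for each open argument, such a forest is a word of length at most $37k$ over $n^{O(1)}$ symbols. There are again $n^{O(k)}$ cases. The rest of the analysis is unchanged. ∎

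For example, consider a 0–1 program with $q$ equations, nonnegative integer coefficients and positive right-hand sides $b_1,\ldots,b_q$. It has such a dynamic program, with one state and two rules per variable and an initial state. It can therefore be solved in polynomial space and $(n\prod_l(b_l+1))^{O(\log\log n)}$ operations, whatever the size of its objective coefficients.

## 7. Concluding remarks

We have not obtained a fully polynomial scheme in polynomial space. Each of the $O(\log\log n)$ levels of the recursion costs a factor polynomial in $n/\epsilon$. Whether the exponent can be made constant, while the constraint is kept exact, remains open.

Lemma 1 requires that length can be traded freely between distant parts of a solution. This fails when there are constraints on initial segments. The scheduling problem with deadlines in §7 of Hassin (1992) is of this kind, and our results do not cover it.
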